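# Constant-Factor Bounds on Satisfiability Thresholds for Every Boolean Constraint Function with Random Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

A boolean function $f$ generates a random constraint satisfaction problem (CSP) when it is applied to random tuples of variables with uniformly random signs. Wei and Ermon gave a Fourier-analytic density below which such a CSP is satisfiable with probability bounded away from zero. Their bound applies to every $f$, but it can be exponentially smaller than the threshold, or zero.

In the same model and the same sense, we locate the threshold of every nonconstant $f$ up to a universal constant factor, independent of the arity. It has order $1/\Lambda(f)$, where $\Lambda(f)$ is a variational quantity defined from a single constraint. We also find the best possible bounds, up to constants, in terms of the orders of $L=-\log\hat f(\emptyset)$ and $K=-\log(\hat f(\emptyset)-\max_i|\hat f(\{i\})|)$. In particular, the threshold is $\Omega(1/(L(1+K)))$, whereas the earlier bound is $O(e^{-K})$ for large $K$.

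## 1 Introduction

A random CSP becomes unsatisfiable as the ratio of constraints to variables grows. For particular constraints, this transition is now well understood. For $k$-SAT, Achlioptas and Peres (2004) found the threshold asymptotically, and Ding, Sly, and Sun (2022) found it exactly for large $k$. Carenini (2026) proved that it exists for every $k\ge3$, and Panchenko (2026b) characterized it by the Mézard–Parisi formula. Montanari, Restrepo, and Tetali (2011) and Coja-Oghlan, Kapetanopoulos, and Müller (2018) treat wider families under symmetry and balance assumptions.

Much less is known for an arbitrary constraint function. Creignou and Daudé (2003) give lower bounds that depend only on the arity. The strongest fully general bound we know is due to Wei and Ermon (2017), who apply the second moment method with weights that cancel the first-order Fourier coefficients. The cancellation carries a "symmetrization penalty," and they ask whether the penalty is real or an artifact of the method.

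We prove upper and lower bounds that *match up to a universal constant for every nonconstant constraint function*. They show that a penalty is real, but that it puts the threshold below the first moment bound by at most a factor $O(1+K)$. As in Wei and Ermon's theorem, the lower bound gives satisfiability with probability bounded away from zero. This cannot be improved to high probability for all $f$, as 2-XORSAT shows. We do not optimize constants, and we claim no numerical improvement for classical cases such as $k$-SAT.

The proof compares $f$-constraints with 2-clauses, using several earlier ideas:

- The upper bound uses interpolation in the style of Franz and Leone (2003).
- The lower bound uses the hierarchical picture of Mézard and Parisi (2001), established for diluted spin glasses by OpenAI (2026a) and Panchenko (2026a; 2026c). We prove the coarse version we need by iterating Gaussian localization (Eldan 2020).
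- To pass from approximate to exact satisfiability, we extend the deletion argument of OpenAI (2026b) beyond clauses. That argument builds on Friedgut (1999) and Carenini (2026).

## 2 Notation and Preliminaries

Let $f:\{-1,1\}^k\to\{0,1\}$ be nonconstant, and let $U=f^{-1}(1)$. Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

### 2.1 Random CSPs

The formula $C_f(n,m)$ has $m$ independent constraints. Each applies $f$ to $k$ independent uniform literals on $n$ variables. Appendix B.5 covers sampling without replacement. With $f$ fixed and $n\to\infty$, define
$$r_-(f)=\sup\{r:\liminf \Pr[C_f(n,\lfloor rn\rfloor)\text{ is satisfiable}]>0\},$$
$$r_+(f)=\inf\{r:\lim \Pr[C_f(n,\lfloor rn\rfloor)\text{ is satisfiable}]=0\}.$$
Clearly $r_-\le r_+$. We say that $f$ *forces a literal* if some coordinate is constant on $U$. We write $N_2$ for the number of 2-clauses on distinct coordinates that $f$ implies.

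### 2.2 Fourier Coefficients

Let $\hat f(S)=\mathrm E[f(u)\prod_{i\in S}u_i]$, and put
$$p=\hat f(\emptyset),\qquad p_1=p-\max_i|\hat f(\{i\})|,\qquad L=\log\frac1p,\qquad K=\log\frac1{p_1}.$$
Thus $p_1$ is the smallest mean of $f$ after one input is fixed. It vanishes exactly when $f$ forces a literal.

### 2.3 The Cost of a Constraint

For a function $H$ of a random variable $z$ and a *price* $a>0$, write
$$R_a^zH=-a\log \mathrm E_z e^{-H/a},$$
and let $R_0^z$ be the minimum over $z$. We use three standard facts.

- **(R1)** $R_aH$ is monotone and concave in $H$, nondecreasing in $a$, and at most $\mathrm EH$.
- **(R2)** If $z,z'$ are independent and $a\ge a'>0$, then $R_a^zR_{a'}^{z'}H\le R_{a'}^{z'}R_a^zH$ (Minkowski).
- **(R3)** If $\sum_j a_j\le a$, then $R_a\sum_jH_j\ge\sum_jR_{a_j}H_j$ (Hölder).

For a law $\mu$ on a cube and a set $S$ of coordinates, let $D_\mu(S)$ be the relative entropy of the marginal on $S$ with respect to the uniform law.

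**Definition 1 (Cost).** For a real function $H$ on a cube and prices $a_i\ge0$, let
$$\mathcal C(H,a)=\min_\mu\Big\{\mathrm E_\mu H+\int_0^\infty D_\mu(\{i:a_i>y\})\,dy\Big\}.$$
Let $\mathcal C_f(a)$ be the minimum of the integral alone over laws supported on $U$.

By compactness, $\mathcal C(\beta(1-f),a)$ increases to $\mathcal C_f(a)$ as $\beta\to\infty$. If $a_1\ge\dots\ge a_k$, the chain rule and the Gibbs variational principle give
$$\mathcal C(H,a)=R^{u_1}_{a_1}\cdots R^{u_k}_{a_k}H,\tag{1}$$
where the $u_i$ are uniform. So $e^{-\mathcal C_f(a)}$ is the iterated norm of $f$ with exponent $1/a_i$ in coordinate $i$.

**Definition 2.** Let
$$\Lambda(f)=\sup\frac{\mathrm E\,\mathcal C_f(a_1,\dots,a_k)}{\mathrm E\min(a_1,a_2)},$$
where the supremum is over i.i.d. nonnegative prices that take finitely many values and are not identically zero.

Constant prices give $\Lambda\ge L$. Now give price 1 with probability $\theta$ and price 0 otherwise, and let $\theta\to0$. This shows that $\Lambda=\infty$ if $f$ forces a literal. A pair of coordinates with $j$ forbidden patterns has $D_\mu\ge j/4$, so the same prices give
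$$\Lambda(f)\ge N_2/4.\tag{2}$$

Upper bounds on $\Lambda$ come from the following test.

**Lemma 1.** *Let $T$ be uniform on $[0,1]^k$. Suppose that laws $\mu_T$ on $U$ satisfy $\mathrm E D_{\mu_T}(\{i:T_i\le t\})\le\lambda t^2$ for all $t\in[0,1]$. Then $\Lambda(f)\le\lambda$.*

*Proof.* Let $\theta(y)=\Pr[a_1>y]$, and realize $a_i$ as a nonincreasing function of $T_i$. Then $\{i:a_i>y\}=\{i:T_i\le\theta(y)\}$ almost surely. Hence $\mathrm E\,\mathcal C_f(a)\le\lambda\int\theta^2=\lambda\,\mathrm E\min(a_1,a_2)$. ∎

## 3 Main Results

We start with the upper bound. Its constant-price case is the first moment bound, up to a constant.

**Proposition 1.** *For every nonconstant $f$, $r_+(f)\lesssim1/\Lambda(f)$.*

Our main theorem says that this bound always has the right order.

**Theorem 1.** *There are universal constants $c_1,c_2>0$ such that, for every $k$ and every nonconstant $f:\{-1,1\}^k\to\{0,1\}$,*
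$$\frac{c_1}{\Lambda(f)}\le r_-(f)\le r_+(f)\le\frac{c_2}{\Lambda(f)}.$$

The next theorem uses only the Fourier coefficients of order zero and one.

**Theorem 2.** *If $f$ is nonconstant and forces no literal, then*
$$\frac1{L(1+K)}\lesssim r_-(f)\le r_+(f)\lesssim\frac1L,$$
*and also $r_+(f)\lesssim1/\sqrt K$ when $K\ge1$.*

*These bounds are sharp. For all integers $2\le l\le h$, there are two functions with $L\asymp l$ and $K\asymp h$ whose thresholds have orders $1/(LK)$ and $\min(1/L,1/\sqrt K)$, respectively.*

| Constraint function | Wei–Ermon bound | First moment bound | $r_-$ and $r_+$ |
|---|---|---|---|
| exactly $j$ of $k$ | $0$ | $\Theta(1/k)$ | $\Theta(j/k^2)$ |
| $\mathrm{AND}_l\vee\mathrm{AND}_h$ | $O(2^{-h})$ | $\Theta(1/l)$ | $\Theta(1/(lh))$ |
| $\mathrm{EQ}_l\wedge(z\vee\mathrm{EQ}_h)$ | $O(2^{-h})$ | $\Theta(1/l)$ | $\Theta(1/(l+\sqrt h))$ |

*Figure 1: Earlier bounds and the true order of the threshold, for $1\le j\le k/4$ and $2\le l\le h$.*

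### 3.1 Constraint Functions in Figure 1

The first function accepts when exactly $j$ inputs equal $-1$. In the other two, different blocks use disjoint variables, $z$ is a single variable, and $\mathrm{EQ}_l$ is the conjunction of $l$ equalities on disjoint pairs. We verify the last column in Appendix B.4.

### 3.2 Connecting the Bounds with the Fourier Spectrum

Wei and Ermon prove $r_-\ge c/(2(1-c))$. Their pseudoinverse expression for $c$ is a least-squares residual:
$$c=\min_{w\in\mathbb R^k}\mathrm E\big[f(u)(1-w\cdot u)^2\big].$$
So $c=0$ whenever $U$ lies in a hyperplane that misses the origin. Taking $w=\pm e_i$ also gives $c\le2p_1=2e^{-K}$. These two observations explain their column in Figure 1.

For large $K$, their bound is therefore $O(e^{-K})$. Since $L\le K$, Theorem 2 places the threshold between constant multiples of $K^{-2}$ and $K^{-1/2}$. Asymmetry does lower the threshold, even when $p$ is bounded below, but only polynomially in $K$.

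## 4 Proof Strategy

An *energy* is a real function on a cube. We first penalize each violated constraint by a finite amount $\beta$, and restore hard constraints at the end.

### 4.1 The Upper Bound

We will show that a satisfiable formula tolerates random external fields once its variables are split in two. The next lemma, proved in Appendix B.1, turns this tolerance into a bound on the cost.

**Lemma 2.** *Let $G$ be an energy and let $b_i\ge0$. Let $\xi_i$ be uniform signs and $\eta_i$ be Bernoulli$(1/3)$ variables, all independent. Then*
$$\mathrm E\,\mathcal C(G,(\eta_ib_i)_i)\le\mathrm E\min_\sigma\Big[G(\sigma)+\sum_ib_i\mathbf 1(\sigma_i\ne\xi_i)\Big].$$

*Proof of Proposition 1.* Let $r<r_+$. Along a subsequence, $C_f(n,\lfloor rn\rfloor)$ is satisfiable with probability bounded below. Its minimum number of violations has variance $O(n)$, and hence mean $o(n)$ along that subsequence.

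Fix a price law with $Q=\mathrm E\min(a_1,a_2)$. Let $y_0$ be the least $y\ge0$ with $\Pr[a_1>y]\le1/12$, so that $y_0\le144Q$. Define $b\ge0$ by $\Pr[b>y]=12\Pr[a_1>y_0+y]$. Then $\int\Pr[b>y]^2dy\le144Q$. Let $A$ be an upper bound on $b$.

*Splitting variables.* Let $G$ be $\beta$ times the number of violations in $C_f(2n,\lfloor rn\rfloor)$. Choose a uniform signed perfect matching $(\ell_i,\ell_i')_{i\le n}$ of the variables. Identifying $\ell_i'$ with $\neg\ell_i$ for all $i$ produces $C_f(n,\lfloor rn\rfloor)$. Therefore
$$\mathrm E\min\Big[G+A\sum_{i\le n/2}\mathbf 1(\ell_i,\ell_i'\text{ both false})\Big]=o(n).$$

*Replacing clauses by fields.* Replace the terms of this sum one at a time by $b_i\mathbf 1(\ell_i\text{ false})$, where the $b_i$ are independent copies of $b$. Condition on $G$ and all the other terms. The current pair is then uniform among at least $n$ unused variables.

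Let $d(\ell)$ be the increase in the minimum caused by requiring $\ell$ to be true. Let $\theta(y)$ be the fraction of unused literals with $d(\ell)>y$. The old term raises the expected minimum by
$$\mathrm E\min(A,d(\ell_i),d(\ell_i'))=\int_0^A\theta^2+O(A/n).$$
The new term raises it by
$$\int_0^A\theta(y)\Pr[b>y]\,dy\le\int_0^A\theta^2+36Q.$$
After all replacements, the expected minimum is at most $18Qn+o(n)$.

Apply Lemma 2 and then add $y_0$ to every price. The addition increases the cost by at most $2ny_0\log2$. We obtain prices $a^*$ on the $2n$ variables, independent of $G$, such that
$$\mathrm E\,\mathcal C(G,a^*)\lesssim Qn+o(n).\tag{3}$$
A quarter of the variables receive a field, and a third of those fields are kept. So the empirical law of $a^*$ converges to the law of $\max(a_1,y_0)$.

*Dividing the cost among constraints.* Fix $a^*$ and the variables of all constraints. Only their independent sign vectors $\varepsilon_1,\varepsilon_2,\dots$ remain random. Draw $\sigma$ from a law $\mu$ attaining $\mathcal C(G,a^*)$. Let $\mu_j$ be the law of the input of constraint $j$, averaged over $\sigma$ and the signs.

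For a set $S$ of variables, let $S_j$ be the positions of constraint $j$ that use $S$. Writing $I$ for mutual information,
$$\mathrm ED_\mu(S)\ge I(\varepsilon;\sigma_S)\ge\sum_jI(\varepsilon_j;\sigma_S)\ge\sum_jD_{\mu_j}(S_j).$$
The last step is data processing, since the inputs in $S_j$ would be uniform if $\varepsilon_j$ and $\sigma_S$ were independent.

Take $S=\{a^*>y\}$, integrate over $y$, and add the expected energy. By (3) and monotonicity in the prices, $r\,\mathrm E\,\mathcal C(\beta(1-f),a)\lesssim Q$. Now let $\beta\to\infty$. ∎

### 4.2 Comparing a Constraint with a 2-Clause

For the lower bound, we need to describe how a large formula appears to one new constraint. Let $\mathcal Y_0=\{-1,1\}$, and let $\mathcal Y_j$ be the compact metrizable space of probability measures on $\mathcal Y_{j-1}$.

**Definition 3 (Cascade).** A cascade of depth $J$ is a Markov chain $y_J,\dots,y_0$ in which $y_j\in\mathcal Y_j$ and $y_{j-1}$ is drawn from $y_j$. Its *overlap* is $\mathrm E[\mathrm E(y_0\mid y_1)^2]$.

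For an energy $H$ on $\{-1,1\}^q$, take $q$ independent copies of the cascade and independent uniform signs $\varepsilon_i$. Put
$$V_0=H(\varepsilon_1y^1_0,\dots,\varepsilon_qy^q_0),\qquad V_j=R_{2^j}V_{j-1},\qquad\mathcal V(H)=\mathrm EV_J.$$
Here $R_{2^j}$ averages over level $j-1$, given level $j$ and the signs.

Fix $\beta\ge10$ and $J$ with $2^J\ge\beta$. Write $H_f=\beta(1-f)$ and $H_2=\beta\mathbf 1(u_1=u_2=-1)$. For an energy $G$ on $\{-1,1\}^n$, let $F(G)=-\log\mathrm E_\sigma e^{-G(\sigma)}$, where $\sigma$ is uniform.

**Lemma 3.** *Let $\delta>0$. For all large $n$, we can assign to each energy $G\ge0$ on $\{-1,1\}^n$ a number $\mathfrak F(G)$ and a random cascade of depth $J$ with the following properties.*

*(a) $|\mathfrak F(G)-F(G)|\le\delta n$.*

*(b) If $H\in\{H_f,H_2\}$ is applied to independent uniform literals, then*
$$\tfrac14\mathrm E\mathcal V(H)-\delta\le\mathrm E[\mathfrak F(G+H)-\mathfrak F(G)]\le\mathrm E\mathcal V(H)+\delta.$$

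*(c) With probability at least $1-\delta$, the overlap is at most $2F(G)/n+\delta$.*

We prove this in Appendix A. The next lemma is the core of the argument, because its constant does not depend on $k$ or $\beta$.

**Lemma 4.** *There is a universal $C_0\ge1$ such that every cascade of depth $J$ and overlap at most $1/16$ satisfies*
$$\mathcal V(H_f)\le C_0\Lambda(f)\big(1+\mathcal V(H_2)\big).$$

*Proof.* For one chain, let $h_j^x$ be the value at level $j$ of the recursion started from $\beta\mathbf 1(y_0\ne x)$. This is the cost of forcing the value $x$. Call level $j\ge1$ *stiff* if $\max_xh_j^x>2^{j+1}$. Level $J$ is never stiff. By (R1),
$$h_j^x\le-2^j\log\Pr[y_0=x\mid y_j].$$
So at a stiff level exactly one value is expensive, and $|\mathrm E(y_0\mid y_j)|>1/2$.

Let $\theta_j$ be the probability that $j$ is the first stiff level the chain meets. Doob's inequality gives $\sum_j\theta_j\le1/4$.

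*Step 1: the cost of a 2-clause.* Take two chains. Let $E_j$ be the event that both are first stiff at level $j$ and that, for both, making the literal true is the expensive choice. These events are disjoint, and $\Pr[E_j]=\theta_j^2/4$.

The quantity $e^{-V_j/2^j}$ is an iterated norm of $e^{-V_0/2^j}$ with exponents at least 1. The triangle inequality therefore gives $e^{-V_j/2^j}\le2e^{-2}$ on $E_j$, so $V_j\ge2^j$ there.

We claim that, if no $E_l$ with $l>i$ occurs, then
$$V_i\ge\sum_{j=1}^i-2^j\log\mathrm E\big[e^{-\mathbf 1(E_j)}\mid\text{signs and levels}\ge i\big].$$
For $i=0$ this is trivial. On $E_i$ the right side equals $2^i$. Off $E_i$, apply $R_{2^i}$ to the claim for $i-1$ and use (R3). Taking $i=J$ gives
$$\mathcal V(H_2)\ge\tfrac14(1-e^{-1})\sum_j2^j\theta_j^2.\tag{4}$$

*Step 2: marking a chain before it becomes stiff.* We generate the chain as follows. At an unmarked level $j\ge2$, let $\pi$ be the conditional probability that the next level is stiff.

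- If $\pi\ge1/2$, mark the chain at $j$ and make the usual transition.
- If $\pi<1/2$, mark it at $j$ with probability $2\pi$. A marked chain draws its next state from the equal mixture of the stiff and nonstiff conditional laws. An unmarked chain draws from the nonstiff conditional law.

All later transitions of a marked chain are the usual ones. This procedure preserves the law of the chain. An unmarked chain has met no stiff level, so the probability of a mark at $j$ is at most $2\theta_{j-1}$. In total, a mark has probability at most $1/2$.

Given a mark at $j$, forcing either value costs at most $2^{j+1}$. In the first case, this holds because level $j$ is not stiff. In the second case, the cost is at most $2^j+2^j\log2$.

A chain that is never marked has $h^\pm_1\le4$. Both values then have conditional probability at least $e^{-2}-e^{-\beta/2}>1/8$, so $m=\mathrm E(y_0\mid y_1)$ satisfies $|m|\le3/4$.

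*Step 3: assigning prices.* Give price $2^{j+3}$ to a chain marked at $j$. Using an independent coin, give the same price to an equal probability mass of unmarked chains. Give price 5 to the rest. The $k$ prices are i.i.d., and $\Pr[a_1=2^{j+3}]\le4\theta_{j-1}$.

Since $2^{\min(j,l)}=2^{j/2}2^{l/2}2^{-|j-l|/2}$, Cauchy–Schwarz and (4) give
$$\mathrm E\min(a_1,a_2)\lesssim1+\sum_j2^j\theta_j^2\lesssim1+\mathcal V(H_2).\tag{5}$$

*Step 4: rearranging the recursion.* At each level, drive each chain by two independent random seeds. The first decides the mark and any unmarked transition above level 1. The second drives marked transitions and the last transition, to $y_0$. Then $V_J$ is a composition of operators $R_{2^j}$ over independent seeds, with the highest prices outermost.

By (R2), any reordering of these operators increases the value. Move all first seeds to the outside, and replace their operators by expectations using (R1). Condition on these seeds, the top states, the signs and the pricing coins. Group the remaining operators by coordinate, in decreasing order of the assigned prices. After relabeling,
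$$\mathcal V(H_f)\le\mathrm E[\mathcal N_1\cdots\mathcal N_kH_f].\tag{6}$$
Each $\mathcal N_i$ is a monotone concave operator on functions of $u_i$. Given the prices, these operators are independent.

*Step 5: a two-point inequality.* We show that every $\phi:\{-1,1\}\to[0,\beta]$ satisfies
$$\mathrm E[\mathcal N\phi\mid\text{price}=a]\le R_a\phi.\tag{7}$$
Subtracting a constant, suppose that $\phi$ takes the values $0$ and $d\ge0$. Then
$$R_a\phi=\frac d2-a\log\cosh\frac d{2a}.$$
This is increasing in $d$, at least $d/2-d^2/(8a)$, and at most $a\log2$.

For an unmarked chain, $\mathcal N\phi=-2\log(T_me^{-\phi/2})(\varepsilon)$, where $T_m$ is the noise operator. Reverse hypercontractivity (Borell 1982) states that $\mathrm E\log T_mg\ge\log\|g\|_s$ for positive $g$, $0<s<1$ and $m^2\le1-s$. With $s=2/5$, it gives $\mathrm E_\varepsilon\mathcal N\phi\le R_5\phi$. This proves (7) for $a=5$.

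Now let $a=2^{j+3}\ge32$. A chain marked at $j$ has $\mathrm E_\varepsilon\mathcal N\phi\le d/2$ by (R1), and $\mathcal N\phi\le a/4$ by Step 2. So the left side of (7) is at most
$$\tfrac12\min(d/2,a/4)+\tfrac12R_5\phi.$$
If $d\le a/2$, use $\log\cosh x\ge\frac25\min(x^2,x)$ to bound this by
$$d/2-\min(d^2/100,d/10)\le d/2-d^2/(8a)\le R_a\phi.$$
If $d>a/2$, bound it by $a/8+\frac52\log2\le7a/32\le R_a\phi$. This proves (7).

Finally, take the expectations in (6) from the inside out, using concavity and (7). By (1),
$$\mathcal V(H_f)\le\mathrm E\,\mathcal C(H_f,a)\le\Lambda(f)\,\mathrm E\min(a_1,a_2).$$
The lemma follows from (5). ∎

### 4.3 Proving the Main Theorem

The last ingredient is proved in Appendix B.2.

**Lemma 5.** *Suppose that $f$ forces no literal, $r,\gamma>0$ and $rN_2+\gamma<1$. Consider a formula with $\mathrm{Poisson}(rn)$ random $f$-constraints and $\mathrm{Poisson}(\gamma n)$ random 2-clauses. If its expected minimum number of violations is $o(n)$, then $r_-(f)\ge r/4$.*

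*Proof of Theorem 1.* By Proposition 1, it remains to prove the lower bound when $\Lambda<\infty$. In this case $f$ forces no literal. Set $\gamma=1/200$ and $r=\gamma/(4C_0\Lambda)$.

For $t\in[0,1]$, take $\mathrm{Poisson}(trn)$ random $f$-constraints and $\mathrm{Poisson}((2-t)\gamma n)$ random 2-clauses. Let $G_t$ be $\beta$ times the number of violations.

At $t=0$ we have a 2-SAT formula of density below 1, whose expected minimum number of violations is $o(n)$ (Chvátal and Reed 1992). It involves at most $4\gamma n$ variables in expectation. Hence, for large $n$,
$$\mathrm EF(G_0)\le4\gamma n\log2+o(n)\le3\gamma n.$$

Let $\Delta_f$ and $\Delta_2$ be the expected increments of $\mathfrak F(G_t)$ from one new $f$-constraint and one new 2-clause. Differentiating the Poisson means gives
$$\frac d{dt}\mathrm E\mathfrak F(G_t)=n(r\Delta_f-\gamma\Delta_2).$$

Suppose that $\mathrm EF(G_t)\le4\gamma n$. The variance of $F(G_t)$ is $O(n)$ uniformly in $t$, so $F(G_t)\le5\gamma n$ with high probability. For $\delta\le1/100$, Lemma 3(c) gives overlap at most $1/16$, except with probability $\delta+o(1)$. Since always $\mathcal V(H_f)\le\beta$, Lemmas 3(b) and 4 give, for large $n$,
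$$\Delta_f\le C_0\Lambda(1+4\Delta_2)+O_{f,\beta}(\delta).$$
The derivative is therefore at most $n(\gamma/4+O_{f,\beta}(\delta))$.

Choose $\delta$ small. By Lemma 3(a) and continuity in $t$, $\mathrm EF(G_t)$ never reaches $4\gamma n$. Since $\min G_1\le F(G_1)$, the expected minimum number of violations at $t=1$ is at most $4\gamma n/\beta$ for large $n$. As $\beta$ is arbitrary, it is $o(n)$.

By (2), $rN_2+\gamma\le2\gamma<1$. Lemma 5 now gives $r_-\ge\gamma/(16C_0\Lambda)$. ∎

## 5 Conclusion

For a single boolean constraint function with uniformly random signs, one variational quantity determines the satisfiability threshold up to a universal constant. The first moment bound is off by at most a factor $O(1+K)$, and this loss can occur. Two questions remain open here: how far the constants can be reduced, and how efficiently $\Lambda(f)$ can be approximated from a truth table.

## References

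- Achlioptas, D., and Peres, Y. 2004. The threshold for random $k$-SAT is $2^k\log2-O(k)$. *J. Amer. Math. Soc.*
- Borell, C. 1982. Positivity improving operators and hypercontractivity. *Math. Z.*
- Carenini, G. 2026. ECCC Report TR26-229.
- Chvátal, V., and Reed, B. 1992. Mick gets some (the odds are on his side). *FOCS.*
- Coja-Oghlan, A.; Kapetanopoulos, T.; and Müller, N. 2018. The replica symmetric phase of random constraint satisfaction problems. arXiv:1802.09311.
- Creignou, N., and Daudé, H. 2003. Generalized satisfiability problems: minimal elements and phase transitions. *Theoret. Comput. Sci.*
- Ding, J.; Sly, A.; and Sun, N. 2022. Proof of the satisfiability conjecture for large $k$. *Ann. of Math.*
- Eldan, R. 2020. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields.*
- Franz, S., and Leone, M. 2003. Replica bounds for optimization problems and diluted spin systems. *J. Stat. Phys.*
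- Friedgut, E. 1999. Sharp thresholds of graph properties, and the $k$-SAT problem. *J. Amer. Math. Soc.*
- Mézard, M., and Parisi, G. 2001. The Bethe lattice spin glass revisited. *Eur. Phys. J. B.*
- Montanari, A.; Restrepo, R.; and Tetali, P. 2011. Reconstruction and clustering in random constraint satisfaction problems. *SIAM J. Discrete Math.*
- O'Donnell, R. 2014. *Analysis of Boolean Functions.* Cambridge University Press.
- OpenAI. 2026a. The Mézard–Parisi formula for diluted spin glasses. Preprint, github.com/openai/math.
- OpenAI. 2026b. Computing the random 3-SAT threshold. Preprint, github.com/openai/math.
- Panchenko, D. 2026a. The Mézard–Parisi formula. arXiv:2610.39545.
- Panchenko, D. 2026b. The satisfiability threshold for random $K$-SAT and the zero-temperature Mézard–Parisi formula. arXiv:2611.35973.
- Panchenko, D. 2026c. The Mézard–Parisi ansatz via the Franz–De Sanctis identities. arXiv:2612.20232.
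- Wei, C., and Ermon, S. 2017. General bounds on satisfiability thresholds for random CSPs via Fourier analysis. *AAAI.* arXiv:1701.06258.

## Appendix A: Constructing the Cascade

We prove Lemma 3. For a finite measure $W$, write $|W|$ for its mass and $\bar W=W/|W|$. Norms of measures are total variation norms.

### A.1 One Step

Let $W$ be a finite nonzero measure on a space $\Omega$. Suppose we have data $y(\omega,v)\in\mathcal Y$ for $v\in[n]$, where $\mathcal Y$ is a compact metric space. Fix continuous functions $\varphi_1,\varphi_2,\ldots:\mathcal Y\to[-1,1]$ with dense linear span. For an integer $s\ge1$, put
$$x(\omega)=n^{-1/2}\big(2^{-i}\varphi_i(y(\omega,v))\big)_{v\le n,\,i\le s},$$
so that $|x|\le1$.

Let $P$ be the law of a standard Brownian motion $B$ in $\mathbb R^{ns}$ and an independent uniform time $\tau\in[0,s]$. Define
$$Z=\int e^{\langle B_s,x\rangle}dW,\qquad dN=Z^{-1/2}e^{\langle B_s,x(\omega)\rangle}\,dP\,dW(\omega).$$
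The new state is $\omega'=(\tau,B_\tau)$, and the new measure $W'$ is its marginal under $N$. The new datum $y'(\omega',v)$ is the conditional law of $y(\omega,v)$ given $\omega'$ under $\bar N$. We need two facts about this step.

*Bounded distortion.* Jensen's inequality gives $Z\ge|W|e^{\langle B_s,\bar x\rangle}$, where $\bar x=\int x\,d\bar W$. Also $\mathrm E_PZ\le e^{s/2}|W|$. It follows that
$$|W|^{1/2}\le|W'|\le e^{s/4}|W|^{1/2},\qquad\Big\|\frac{d\bar N}{d(P\otimes\bar W)}\Big\|_2^2\le e^{9s/2}.\tag{8}$$

*Decorrelation.* Let $\chi(t,b)=2\log\mathrm E_P[Z^{1/2}\mid B_t=b]$, and let $\langle\cdot\rangle$ average over $\omega$ given $B$. Differentiating in $b$ gives, under $\bar N$, $\nabla\chi=\mathrm E[x\mid B_t]$ and
$$\nabla^2\chi=\mathrm E[\mathrm{Cov}(x\mid B)\mid B_t]+\tfrac12\mathrm{Cov}(\langle x\rangle\mid B_t)\succeq\tfrac12\mathrm{Cov}(x\mid B_t).$$
Under $\bar N$, the process $\nabla\chi(t,B_t)$ is a martingale in the unit ball. By Itô's formula, its quadratic variation is $\int\|\nabla^2\chi\|_{HS}^2\,dt$. Averaging over $\tau$ gives
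$$\mathrm E\|\mathrm{Cov}(x\mid\omega')\|_{HS}^2\le4/s.$$
Consequently, for every bounded random variable $X$ and every $i\le s$,
$$\mathrm E\,\frac1n\sum_v\mathrm{Cov}\big(X,\varphi_i(y(\omega,v))\mid\omega'\big)^2\le\frac{2\cdot4^i\|X\|_\infty^2}{\sqrt s}.\tag{9}$$

As $s\to\infty$, this has two consequences, both uniform in $n$, $W$ and $y$.

- **(D1)** Reweighting the conditional law given $\omega'$ by a uniformly bounded density changes $y'(\omega',v)$ by a vanishing amount, on average over $\omega'$ and $v$.
- **(D2)** Fix a continuous function on $\mathcal Y^q$, and take independent uniform $v_1,\dots,v_q$. Its conditional expectation at $(y(\omega,v_i))_i$ differs by a vanishing amount in $L^1$ from its integral against $\bigotimes_iy'(\omega',v_i)$.

For (D1), take $X$ in (9) to be the density. For (D2), apply (9) one factor at a time to products of the $\varphi_i$, and then use Stone–Weierstrass.

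### A.2 Iteration

Start from $W_0(\sigma)=2^{-n}e^{-G(\sigma)}$ and $y_0(\sigma,v)=\sigma_v$. Apply the step with parameters $s_1,\dots,s_J$, and define
$$\mathfrak F(G)=-2^J\log|W_J|.$$
Draw $\omega_J$ from $\bar W_J$, and draw each $\omega_{j-1}$ from its conditional law given $\omega_j$. Given $\omega_J$, the sequence $y_j(\omega_j,v)$ with $v$ uniform is a cascade. This is the random cascade of the lemma.

Below, $o(1)$ refers to the iterated limit $n\to\infty$, then $s_1\to\infty$, then $s_2\to\infty$, and so on, uniformly in $G$. An error at level $j$ thus vanishes while $s_{j+1},\dots,s_J$ are still fixed. By (8), a bounded error that vanishes in mean under $\bar W_j$ also vanishes under all the later laws.

Part (a) follows from (8), which gives $|\mathfrak F-F|\le\sum_j2^js_j/4$.

For part (c), let $\nu$ be the law of $\sigma$ given $\omega_1$, with means $m_v$. Since $G\ge0$, the density of $\bar W_0$ with respect to the uniform law is at most $e^{F(G)}$. Subadditivity of entropy and Pinsker's inequality give
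$$\tfrac12\sum_vm_v^2\le D_\nu([n])\le\mathrm{KL}(\nu\,\|\,\bar W_0)+F(G).$$
By (8), the relative entropy on the right has mean $O(s_1)$ under $\bar W_1$. So $n^{-1}\sum_vm_v^2\le2F(G)/n+o(1)$ in probability. The overlap is the conditional mean of this bounded quantity given $\omega_J$, which proves (c).

### A.3 Adding a Constraint

Let tildes denote the construction for $G+H$. In the construction for $G$, define
$$g_0=e^{-H},\qquad g_j=\mathrm E\big[\langle g_{j-1}\rangle^{1/2}\mid\omega_j\big].$$
We claim that, uniformly in the literals of $H$,
$$\|\tilde W_j-g_jW_j\|=o(1)|W_j|,\qquad\mathrm E_{\bar W_j}\frac1n\sum_v\mathrm{dist}(\tilde y_j,y_j)=o(1).\tag{10}$$

Both errors are zero for $j=0$. For the induction step, drop the index and normalize $|W|=1$. Let $N^g$ be the result of applying the step to $gW$ with the *old* vector $x$. Its $\omega'$-marginal is exactly $g'W'$.

We have $\mathrm E_P|e^{\langle B_s,\tilde x\rangle}-e^{\langle B_s,x\rangle}|\le C_s|\tilde x-x|$. So the induction hypothesis gives
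$$\mathrm E_P\big\|e^{\langle B_s,\tilde x\rangle}\tilde W-e^{\langle B_s,x\rangle}gW\big\|=o(1).$$
Any two nonzero finite positive measures satisfy
$$\big\||\nu|^{-1/2}\nu-|\nu'|^{-1/2}\nu'\big\|\le3\|\nu-\nu'\|^{1/2}.$$
Hence $\|\tilde N-N^g\|=o(1)$, which proves the first claim.

It follows also that $\tilde y'$ is close, on average, to the conditional law of $y$ under $N^g$. Given $\omega'$, the density of $N^g$ relative to $N$ is at most $e^\beta$. So (D1) proves the second claim.

Now put $c_j=-2^j\log g_j\in[0,\beta]$. Jensen's inequality gives
$$\mathrm E[g_{j-1}^{1/2}\mid\omega_j]\le g_j\le\mathrm E[g_{j-1}\mid\omega_j]^{1/2},$$
or equivalently
$$R_{2^{j-1}}c_{j-1}\le c_j\le R_{2^j}c_{j-1}.$$
The functions $V_j$ of Definition 3 are continuous, and $R_{a/2}(V/2)=\frac12R_aV$. Induction using (D2) therefore gives
$$\tfrac12V_j-o(1)\le c_j\le V_j+o(1).$$
Here $V_j$ is evaluated at the level-$j$ data of the variables of $H$. The errors are in mean over $\bar W_j$ and the literals.

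By (10), $\mathfrak F(G+H)-\mathfrak F(G)=R_{2^J}c_J+o(1)$, where the average is over $\bar W_J$. Since $0\le c_J\le2^J$, the main term lies between $\frac12\mathrm Ec_J$ and $\mathrm Ec_J$. This gives (b).

Choosing $s_J$, then $s_{J-1},\dots,s_1$, and finally $n$ sufficiently large makes every error smaller than $\delta$. ∎

## Appendix B: Remaining Proofs

### B.1 Proof of Lemma 2

Order the positive prices as $b_1\ge\dots\ge b_q$. For a partial assignment $\alpha$ to coordinates before $i$, define
$$X_i(\alpha)=\min_{\sigma\supset\alpha}\Big[G(\sigma)+\sum_{j\ge i}b_j\mathbf 1(\sigma_j\ne\xi_j)\Big],\qquad\Psi_i(\alpha)=R^\xi_{b_i}X_i(\alpha),$$
with $\Psi_{q+1}=X_{q+1}$.

Put $w_\pm=e^{-X_{i+1}(\alpha,\sigma_i=\pm1)/b_i}$. Then $w=\max(w_+,w_-)$ equals $e^{-X_{i+1}(\alpha)/b_i}$. Define $\delta\in[0,1/2]$ by $\mathrm E(w_++w_-)/2=(1-\delta)\mathrm Ew$, and let $A=-b_i\log\mathrm Ew$. Since
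$$e^{-X_i(\alpha)/b_i}=\max(w_{\xi_i},w/e)\le w/e+(1-1/e)w_{\xi_i},$$
we have $\Psi_i(\alpha)\ge A+(1-1/e)b_i\delta$.

On the other hand, (R1) gives $\Psi_{i+1}(\alpha)\le A$ and
$$R_{b_i}^{\sigma_i}\Psi_{i+1}(\alpha,\sigma_i)\le A-b_i\log(1-\delta)\le A+(2\log2)b_i\delta.$$
Because $\frac23\log2<1-1/e$, it follows that
$$\Psi_i(\alpha)\ge\tfrac23\Psi_{i+1}(\alpha)+\tfrac13R_{b_i}^{\sigma_i}\Psi_{i+1}(\alpha,\sigma_i).$$
Backward induction in (1), using concavity, gives $\mathrm E\,\mathcal C(G,\eta b)\le\Psi_1\le\mathrm EX_1$. ∎

### B.2 Proof of Lemma 5

Constants in this section may depend on $f$, $r$ and $\gamma$.

For a set $A$ of assignments, let $\rho(A)$ be the probability that some member of $A$ satisfies $N$ independent random unit clauses. Note that $\rho$ is subadditive under unions. Given $q$ literals and $\mathcal W\subseteq\{-1,1\}^q$, let $A[\mathcal W]$ be the set of members of $A$ whose values on these literals lie in $\mathcal W$.

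**Lemma 6.** *Let $\mathcal W\subseteq\mathcal W'\subseteq\{-1,1\}^q$ have the same projection on every set of fewer than $d$ coordinates. Let $(A_t)$ be a decreasing family of sets of assignments, and let $0<\alpha\le1$. For $q$ independent uniform literals,*
$$\Pr\big[\exists t:\ A_t[\mathcal W]=\emptyset,\ \rho(A_t[\mathcal W'])\ge\alpha\big]\le C(d,\alpha)(q^2/N)^d.$$

*Proof.* We use induction on $d$. The case $d=0$ is trivial. Call a tuple of literals *bad* if the event holds, and let $\pi$ be the probability of this. We may assume $\pi>0$, so that $\mathcal W\ne\emptyset$.

Fix the literals in $j$ positions, where $1\le j<d$. Split the family and the two relations according to the $2^j$ values of those literals. The corresponding sections of the relations have equal projections on fewer than $d-j$ coordinates. By subadditivity and induction, the conditional probability of a bad tuple is at most
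$$2^jC(d-j,2^{-j}\alpha)(q^2/N)^{d-j}.$$

Let $b=\lceil\log_2(2/\alpha)\rceil$. We may assume $N\ge2bq^2$. Sample $M=\lfloor N/(bq)\rfloor$ literals for each position, and let $X$ count the bad tuples among the $M^q$ combinations. Then $\mathrm EX=\pi M^q$.

Group pairs of tuples by the positions they share. Using the bound above and $q/M\le2bq^2/N\le1$, we get
$$\mathrm EX^2\le(\mathrm EX)M^q\big[\pi+C'(q^2/N)^d\big],$$
where $C'$ depends only on $d$ and $\alpha$. If $\pi>C'(q^2/N)^d$, then $\Pr[X>0]>1/2$.

Let $A_*$ be the smallest member of the family with $\rho(A_*)\ge\alpha$. Every bad tuple has $A_*[\mathcal W]=\emptyset$. Fix $u\in\mathcal W$, and require each literal sampled for position $i$ to equal $u_i$. These requirements are $qM$ independent random unit clauses, and they eliminate $A_*$ whenever $X>0$. Repeating this $b$ times gives $\rho(A_*)\le2^{-b}<\alpha$, a contradiction. ∎

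**Unit clauses and 2-clauses.** If a random unit clause eliminates a set with probability $\theta$, then $g$ random 2-clauses eliminate it with probability at least $1-(1-\theta^2)^g\ge\theta-1/g$. Replace $N$ unit clauses one at a time, with $g=4N$. This shows that
$$\rho(A)<\tfrac12\ \Longrightarrow\ \Pr[4N^2\text{ random 2-clauses eliminate }A]\ge\tfrac14.\tag{11}$$

**The neighborhood of a constraint.** Let $\Phi$ be the formula of Lemma 5, and give its constraints independent uniform arrival times in $[0,n]$. Let $M_j(\Phi)$ be the first time at which every assignment violates more than $j$ constraints, or $n$ if there is no such time.

Add an independent constraint $\psi$ of either type, with its own arrival time. Start from both literals of each of its variables, and follow all implications given by the implied 2-clauses of constraints in $\Phi$. Let $S$ be the set of variables reached. Let $\mathcal T$ be the set of constraints of $\Phi$ that meet $S$, and put $w=|\mathcal T|+1$. Call $\psi$ *tame* if the incidence graph of $\mathcal T\cup\{\psi\}$, with one edge per position, is a tree.

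Until a variable repeats, the exploration from each starting literal is dominated by a branching process. Its offspring law is compound Poisson with bounded jumps and mean $rN_2+\gamma<1$. Each variable reached meets a Poisson number of further constraints, with bounded mean. Hence $w\mathbf 1(\psi\text{ tame})$ has bounded moments of every order, and $\Pr[\psi\text{ is not tame}]=O(1/n)$.

For tame $\psi$, call the variables of $\mathcal T$ outside $S$ the *boundary*. We need the following property.

> **(E)** Suppose that an assignment satisfies $\mathcal T'\subseteq\mathcal T$. For any two boundary variables, some assignment agrees with it on those two variables and satisfies $\mathcal T'\cup\{\psi\}$.

To prove (E), remove $\psi$. This leaves one subtree rooted at each of its variables. No constraint forces a literal, so each value of a root extends over its subtree.

If both boundary variables lie in one subtree, keep the assignment on that subtree. Extend it to $\psi$, and then to the other subtrees.

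If they lie in different subtrees, start from any solution of $\psi$. Along the path from a root to a boundary variable, a variable with only one attainable value has been forced by implications, so it lies in $S$. Once both values are attainable, both remain attainable further along the path. Thus each of the two boundary variables can take its prescribed value.

**The effect of one constraint.** We claim that, uniformly in $j$ and in $1\le x\le n$,
$$\Pr\big[\psi\text{ is tame},\ M_j(\Phi)-M_j(\Phi+\psi)>x\big]\le Cx^{-6/5}.\tag{12}$$

We may assume $w\le n^{1/4}$, since the remaining tame cases have probability $O(n^{-2})$. Condition on tameness, on $S$, and on the types, arrival times and literals in $S$ of the constraints in $\mathcal T\cup\{\psi\}$. The $q\le kw$ boundary literals are then uniform on distinct variables outside $S$. Replacing them by independent literals costs at most a factor 2 in any upper bound on a probability. The rest of the formula, $\Phi^-$, is an independent Poisson process of constraints avoiding $S$.

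Let $t_0=M_j(\Phi+\psi)$. On the event in (12), some assignment $\sigma$ violates at most $j$ constraints of $\Phi$ at time $t_0+x$. It already violates at least $j$ of them at time $t_0$. So it satisfies every constraint of $\Phi$ arriving in $(t_0,t_0+x]$.

Let $\mathcal T_1$ be the part of $\mathcal T$ that has arrived by time $t_0+x$, and let $i$ be the number of its constraints violated by $\sigma$. There are at most $w^2$ possibilities for $(\mathcal T_1,i)$. For each, define:

- $A_t$, the assignments outside $S$ that violate at most $j-i$ constraints of $\Phi^-$ at time $t$;
- $\mathcal W'$, the boundary patterns that extend to $S$ with at most $i$ violations in $\mathcal T_1$;
- $\mathcal W$, the patterns having such an extension that also satisfies $\psi$.

By (E), the two relations have equal projections on fewer than three coordinates. By the definition of $t_0$, $A_{t_0}[\mathcal W]=\emptyset$. The assignment $\sigma$ shows that $A_{t_0}[\mathcal W']$ survives the 2-clauses of $\Phi^-$ arriving in $(t_0,t_0+x]$.

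Take $N=\lceil x^{2/5}\rceil$. By Lemma 6, applied conditionally on $\Phi^-$, the case $\rho(A_{t_0}[\mathcal W'])\ge1/2$ has probability $O(w^6x^{-6/5})$.

For the other case, condition on the boundary literals instead. Then $t_0$ is a stopping time for $\Phi^-$, whose 2-clauses arrive at rate at least $\gamma/2$. By (11), the survival probability is at most $Ce^{-cx/N^2}$. Summing over $(\mathcal T_1,i)$ and averaging over $w$ proves (12).

**Deleting constraints.** Call $\psi\in\Phi$ tame if it is tame with respect to $\Phi-\psi$. Let $Y$ count the constraints that are not tame. The Mecke formula gives $\mathrm EY=O(1)$.

Suppose that $M_{j+1}-M_j>x$. At time $M_j+x$, some assignment violates exactly $j+1$ constraints. Each such constraint $\psi$ satisfies $M_j(\Phi-\psi)-M_j(\Phi)>x$. If $j\ge2Y$, at least half of them are tame. By (12), the Mecke formula and Markov's inequality,
$$\Pr[j\ge2Y,\ M_{j+1}-M_j>x]\le\frac{Cn}{j+1}x^{-6/5}.$$
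Integrating over $x$ gives $\mathrm E[(M_{j+1}-M_j)\mathbf 1(j\ge2Y)]\le C(n/(j+1))^{5/6}$ for $j<n$. The sum of these bounds over $j<\lceil\delta n\rceil$ is $O(\delta^{1/6}n)$.

By hypothesis, $M_{\lceil\delta n\rceil}=n$ with high probability for each $\delta>0$. Letting $\delta\to0$ shows that $M_{2Y}>n/2$ with high probability.

Finally, keep each constraint that has arrived by time $n/2$ with probability $1/2$. The resulting formula is satisfiable with probability at least $\mathrm E4^{-Y}-o(1)$, which is bounded away from zero by Jensen's inequality. It contains $\mathrm{Poisson}(rn/4)$ random $f$-constraints, so $r_-\ge r/4$. ∎

### B.3 Proof of the Bounds in Theorem 2

By Theorem 1, it suffices to bound $\Lambda$. We already know that $\Lambda\ge L$.

**The bound $\Lambda\gtrsim\sqrt K$.** If $1\le K\le4$, then $p\le(1+p_1)/2$ gives $L\gtrsim1$, which suffices. For $K>4$, use price $K$ with probability $K^{-1/2}$ and price 1 otherwise. Then $\mathrm E\min(a_1,a_2)\le2$.

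Let $u_i=x$ be a restriction with mean $p_1$. When $a_i=K$, a law $\mu$ on $U$ costs at least $D_\mu([k])+(K-1)D_\mu(\{i\})$. If $\mu(u_i=x)\ge1/4$, then $D_\mu([k])\ge K/4-\log2$. Otherwise $D_\mu(\{i\})\ge1/8$. In both cases the cost is $\gtrsim K$, so $\Lambda\gtrsim\sqrt K$.

**The bound $\Lambda\lesssim L$ when $p>3/4$.** Let $g(u)=f(u)f(-u)$, with mean $p'\ge2p-1$, and let $\mu$ be uniform on its support. Then
$$D_\mu(S)\le\sum_{\emptyset\ne A\subseteq S}\hat g(A)^2/p'^2.$$
The first-order coefficients of $g$ vanish. So Lemma 1 applies with $\lambda=1/p'-1\le4(1-p)\le4L$.

**The bound $\Lambda\lesssim LK$ when $p\le3/4$.** Hypercontractivity (O'Donnell 2014, Chapter 9) shows that a $\{0,1\}$-valued function $g$ with mean $e^{-\lambda}$ satisfies
$$\sum_St^{|S|}\hat g(S)^2\le e^{-2\lambda/(1+t)}\le e^{-2\lambda}e^{2t\lambda}\qquad(0\le t\le1).\tag{13}$$

Reveal independent uniform signs $\xi_i$ at the times $T_i$. By (13) and Doob's inequality, the conditional mean of $g(\xi)$ loses a quarter of its initial value by time $t$ with probability $O(t\lambda)$. We call this the *drop estimate*.

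Let $f_t$ be the conditional mean of $f(\xi)$ at time $t$. Let $\tau_1$ be the first time that $f_t<3p/4$, and let $\tau_2$ be the first time that $f_t<p_1/8$. Put $t_0=1/(8K)$. We first show that
$$\Pr[\tau_2\le t]\lesssim LKt^2\qquad(t\le t_0).\tag{14}$$

If $f_{\tau_1}\ge p_1/4$, two successive drops are needed. By the drop estimate, this case has probability $O(tL)\cdot O(tK)$.

Otherwise, revealing a single coordinate $i$ at some time $z\le t$ takes the mean from at least $3p/4$ to below $p_1/4$. It suffices to show that the probabilities of this event given $T_i=z$ sum over $i$ to $O(zLK)$. Put $\kappa=\min(1,1/L)$, so that $z\le\kappa/2$.

- By (13) at $\kappa$, only $O(L)$ coordinates have $|\hat f(\{i\})|>p/4$. For each of them, the event requires a drop in one of the two restrictions $f|_{u_i=\pm1}$. This has probability $O(zK)$.
- For any other coordinate, the conditional mean of $\xi_if(\xi)$ just before time $z$ must exceed $p/2$ in absolute value. By Chebyshev's inequality and (13), these probabilities sum to at most
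$$\frac{16}{p^2}\sum_{|S|\ge2}|S|z^{|S|-1}\hat f(S)^2\lesssim z\kappa^{-2}\lesssim zL^2.$$

Since $L\le K$, this proves (14).

We now define $\mu_T$. Set $u_i=\xi_i$ whenever $T_i<\tau:=\min(\tau_2,t_0)$. If $\tau_2\le t_0$, give the coordinate revealed at $\tau_2$ the value $-\xi_i$. Then complete $u$ uniformly within $U$. Before this completion, the restricted function has mean at least $p_1/8$. Its mean is at least $3p/4$ unless $\tau_1\le t_0$, which has probability $O(t_0L)$.

Let $D(t)=\mathrm ED_{\mu_T}(\{i:T_i\le t\})$. Apply the chain rule in time order, conditioning also on whether and when $\tau$ has passed. This extra conditioning can only increase the terms.

Up to time $\tau$, a coordinate is conditionally uniform unless one of its values would trigger $\tau_2$. The expected number of such coordinates by time $t$ is at most $2\Pr[\tau_2\le\min(t,t_0)]$. After $\tau$, Shearer's inequality bounds the contribution by $t$ times the negative logarithm of the restricted mean.

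For $t\le t_0$, we get
$$D(t)\lesssim\Pr[\tau_2\le t](1+tK)\lesssim LKt^2.$$
For $t>t_0$, we get
$$D(t)\lesssim LKt_0^2+t(L+t_0LK)\lesssim LKt^2.$$
Lemma 1 completes the proof. ∎

### B.4 The Examples and Sharpness

**Exactly $j$ of $k$.** Make the first $j$ coordinates in time order uniform, and complete them to a solution. For $X\sim\mathrm{Bin}(k,t)$,
$$D(t)\le\mathrm E(X-j)_+\le\mathrm E[X(X-1)]/j\le k^2t^2/j.$$
Conversely, give price 1 with probability $4j/k$ and price 0 otherwise. With probability at least $1/2$, the priced set $S$ has at least $4j$ elements. At most a quarter of its coordinates can then equal $-1$, so $D_\mu(S)\ge|S|/8$. Hence $\Lambda\asymp k^2/j$.

**The function $\mathrm{AND}_l\vee\mathrm{AND}_h$.** Here $L\asymp l$, $p_1=2^{-h}$ and $N_2=lh$. By (2) and Appendix B.3, $\Lambda\asymp lh$.

**The function $\mathrm{EQ}_l\wedge(z\vee\mathrm{EQ}_h)$.** Here $L\asymp l$ and $p_1=2^{-l-h}$, so $\Lambda\gtrsim l+\sqrt h$.

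For the reverse bound, let $\theta=h^{-1/2}$. Always draw the first block uniformly from the solutions of $\mathrm{EQ}_l$. If $T_z\le\theta$, make $z$ uniform and draw the last block uniformly from the solutions of $\mathrm{EQ}_h$. Otherwise set $z=1$ and make the last block uniform. Then
$$D(t)\le lt^2+(t-\theta)_++\theta ht^2\le(l+2\sqrt h)t^2.$$
So $\Lambda\asymp l+\sqrt h$.

With Theorem 1, these estimates give the last column of Figure 1. The last two functions prove the sharpness statement in Theorem 2.

### B.5 Sampling Without Replacement

Wei and Ermon exclude repeated variables within a constraint and duplicate constraints. For $k=1$, both thresholds are zero in either model. For $k\ge2$, our formula has $O(1)$ such improper constraints in expectation. Given their number, the remaining constraints have the law of the model without replacement.

Deleting improper constraints preserves satisfiability, so the lower bounds transfer. Conversely, suppose that the model without replacement is satisfiable with probability bounded below along a subsequence. Then, with probability bounded below, our formula has an assignment with $o(n)$ violations. This is all that the proof of Proposition 1 needs. Theorems 1 and 2 therefore hold in both models.
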